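\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\la{\lambda_{\rm a}}
\def\ls{\lambda_{\rm sd}}
\def\Za{\mathcal{Z}_{\rm a}}
\def\cC{\mathcal{C}}
\def\dd{\,{\rm d}}
\allowdisplaybreaks

\begin{document}
\title{Spatial Moments and Tail of the Mean Peak Age of Information in Poisson Networks with Coupled Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the temporal mean of the peak age of information (PAoI) varies across the links of a static Poisson bipolar network. The network has Rayleigh fading, no noise, bufferless sources, Bernoulli arrivals of rate $\la\in(0,1)$, and ALOHA access probability $\xi\in(0,1)$. Available upper estimates of the spatial moments either saturate the interferers or treat their activities as independent. We analyze the coupled queues themselves, in any stationary regime. For the non-preemptive discipline, we prove an explicit upper bound on every moment that is strictly smaller than the saturation bound. For fixed $\la$, we determine the high-order moments and the spatial tail up to a factor $1+o(1)$. As $\la\to0$, we find a transition in the moment order. Below a window of bounded width, the moments follow a light-traffic expansion with an explicit two-link coefficient. Above it, their logarithms are asymptotic to those of the saturated network. To leading order, the window lies at $\frac43\log\log(1/\la)/\log\frac{1}{1-\xi}$. An explicit bound and the corresponding asymptotics are also proved for the preemptive discipline. As a consequence, the moment formula of Mankar, Abd-Elmagid and Dhillon, which assumes independent activities, is not an upper bound for the coupled network at any sufficiently large order.
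\end{abstract}

\section{Introduction}
A monitoring system is useful only if its receivers hold recent information. The age of information (AoI) \cite{Kaul} measures how old that information is, and the peak AoI (PAoI) \cite{Costa} records the age just before each refresh. In a large wireless network, the mean PAoI differs from link to link because each receiver has its own set of nearby interferers. The worst-served links are described by the high moments and the tail of this spatial distribution. These quantities are hard to compute because the queues are coupled: a link that fails stays active, which makes its neighbors fail and stay active as well. This paper bounds them, and finds their asymptotics, without removing the coupling.

\subsection{Prior Art}
For a saturated Poisson bipolar network, Haenggi \cite{Haenggi} computed the moments of the conditional success probability and proposed a beta approximation of its law, the \emph{meta distribution}. Unsaturated queues are commonly compared with a \emph{dominant system}, in which idle sources send dummy packets \cite{Rao}. Hu, Zhong and Zhang \cite{Hu} used this comparison, along with a favorable system without retransmissions, to bound the spatial distribution of the mean AoI. To our knowledge, the dominant system gives the best upper bound on the PAoI moments of the coupled network that has been proved so far. Its estimate of the interference does not depend on the traffic.

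The closest work is that of Mankar, Abd-Elmagid and Dhillon \cite{Mankar}, whose model we adopt. Following an idea of \cite{Bonald}, they run each interferer in its own dominant system. They then assume that the resulting activities are independent and identically distributed (i.i.d.), and obtain a traffic-dependent expression for the $b$-th spatial moment of the mean PAoI. This expression is stated as an upper bound in \cite[Theorem~1]{Mankar}. Yang \emph{et al.} \cite{Yang} and Sun \emph{et al.} \cite{Sun} determine the activities from mean-field fixed-point equations, and Gabr and Kishk \cite{Gabr} apply the meta distribution to the mean PAoI in satellite networks. The decoupled formulas agree well with the reported simulations, but they come without error estimates.

Rigorous results for coupled queues exist in other models, such as interference queueing networks on lattices \cite{Sankararaman,Banerjee}. It is also well known that random access systems can remain congested for a long time \cite{Kleinrock,AlAmmouri}. That effect, occurring in rare spatial clusters, drives our results on high moments.

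\subsection{Contributions}
All results hold for every stationary regime of the model in Section~\ref{sec:model}, with $\la,\xi\in(0,1)$ and any link density. Items 1--3 concern the non-preemptive discipline.
\begin{enumerate}
\item We prove a traffic-dependent upper bound on all spatial moments of the mean PAoI (Theorem~\ref{thm:bound}). It has the same binomial form as \cite[Theorem~1]{Mankar}, needs no independence assumption or beta approximation, and is strictly below the dominant-system bound.
\item For fixed $\la$, we find the high-order moments and the spatial tail up to a factor $1+o(1)$ (Theorem~\ref{thm:tail}). The asymptotic expressions do not depend on $\la$.
\item As $\la\to0$, we locate a transition in the moment order to within a bounded window (Theorem~\ref{thm:transition}). We obtain the exact first-order effect of interference below the window, and the logarithmic asymptotics above it.
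\item We prove an explicit bound and the corresponding asymptotics for the preemptive discipline (Theorem~\ref{thm:P}).
\item We show that formulas based on i.i.d.\ activities smaller than $\xi$ underestimate all sufficiently high moments. Under a mild condition on $\xi$ and the path-loss exponent, the formula of \cite{Mankar} also underestimates the first moment in sparse, lightly loaded networks (Corollary~\ref{cor:iid}).
\end{enumerate}

\section{System Model}\label{sec:model}
The sources $x_1,x_2,\dots$ form a Poisson point process (PPP) of density $\ls$ in the plane. Source $j$ has its destination at $y_j=x_j+Re^{{\rm i}\theta_j}$, where the angles $\theta_j$ are i.i.d.\ and uniform. We write $\Phi$ for this marked process. The typical link has index $0$, with $x_0=(R,0)$ and $y_0=o$. The path-loss exponent is $\alpha>2$, the signal-to-interference threshold is $\beta>0$, and
\[
\delta=\frac2\alpha,\qquad \Za=\frac1\la-1,\qquad \Lambda=\log\frac1\la,\qquad L=\log\frac1{1-\xi}.
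\]
The letters $c$ and $C$ denote positive constants that depend only on $(\ls,R,\beta,\alpha,\xi)$ and may change from line to line. Probability and expectation given $\Phi$ are written $\P_\Phi$ and $\E_\Phi$.

\subsection{Traffic Model and Conditional Success Probability}
The network is driven by mutually independent variables: arrivals $G_j(t)\sim{\rm Bernoulli}(\la)$, access decisions $U_j(t)\sim{\rm Bernoulli}(\xi)$, and gains $h_{kj}(t)\sim\exp(1)$ from source $k$ to destination $j$. Let $X_j(t)=1$ if source $j$ holds an update after the arrivals of slot $t$, in which case link $j$ is \emph{busy}, and let $X_j(t)=0$ otherwise. The delivery indicators and the next state are
\begin{align*}
D_j(t)&=X_j(t)U_j(t)\,\mathbf 1\Big\{h_{jj}(t)R^{-\alpha}>\beta\sum_{k\ne j}X_k(t)U_k(t)h_{kj}(t)|x_k-y_j|^{-\alpha}\Big\},\\
X_j(t+1)&=\max\{G_j(t+1),\,X_j(t)-D_j(t)\}.
\end{align*}
Define
\[
a(r)=\frac1{1+r^\alpha/(\beta R^\alpha)},\qquad \ell(r)=-\log(1-\xi a(r)).
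\]
The function $\ell$ is decreasing, $\ell(0)=L$, and $\ell(r)\le Cr^{-\alpha}$. Put $a_{kj}=a(|x_k-y_j|)$, $\ell_{kj}=\ell(|x_k-y_j|)$, and $\ell_k=\ell_{k0}$. Averaging over fading and access gives
\begin{equation}\label{eq:succ}
\P_\Phi[D_j(t)=1\mid X(t)]=\xi X_j(t)\exp\Big(-\sum_{k\neq j}\ell_{kj}X_k(t)\Big).
\end{equation}
The sums $S=\sum_{k\ge1}\ell_k$ and $S_j=\sum_{k\ne0,j}\ell_{kj}$ are almost surely finite.

Hence, for almost every $\Phi$, the chain $X(t)$ is Feller in the product topology. Its update rule is monotone in $X(t)$. Started with all links busy, its law therefore decreases to a stationary law, which is measurable in $\Phi$. We do not need uniqueness. A \emph{stationary regime} is any measurable choice of a stationary law, with the chain and its driving variables extended to $t\in\mathbb Z$. We fix one such regime for each $\la$.

\begin{definition}[Conditional success probability]
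The probability that a transmission of the typical link succeeds is
\begin{equation}\label{eq:mu}
\mu_\Phi=\P_\Phi[D_0=1\mid X_0U_0=1]=\E_\Phi\big[e^{-\sum_{k\ge1}\ell_kX_k}\,\big|\,X_0=1\big].
\end{equation}
We set $W=-\log\mu_\Phi\in[0,S]$ and $M_{-b}=\E[\mu_\Phi^{-b}]=\E[e^{bW}]$.
\end{definition}
The conditioning on $X_0=1$ in \eqref{eq:mu} matters, because the state of the typical link carries information about its neighbors.

\subsection{Queue Disciplines and AoI Metric}
A non-preemptive source discards updates that arrive while it is busy. A preemptive source keeps the newest one. The process $X$ is the same in both cases. A \emph{service period} of link $0$ starts with the first arrival after a delivery and ends with the next delivery. Let $T_k$ be the number of slots in the $k$-th period. Let $\hat T_k$ be the number of slots from the last arrival in that period to its end, both included, and let $Y_k$ be the time between deliveries $k-1$ and $k$. As in \cite{Costa,Mankar}, the PAoI is $A_k=T_{k-1}+Y_k$ without preemption and $A_k=\hat T_{k-1}+Y_k$ with preemption.

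\begin{definition}[Conditional mean PAoI]
Let $\P^0_\Phi$ and $\E^0_\Phi$ denote the Palm law and mean, given $\Phi$, at the delivery slots of link $0$. The conditional mean PAoI is $\E_\Phi^0[A_k]$. It is denoted by $\bar A_{\rm NP}$ without preemption and by $\bar A_{\rm P}$ with preemption. Its spatial moments are $P_b=\E[\bar A_{\rm NP}^b]$ and $P_b^{\rm P}=\E[\bar A_{\rm P}^b]$.
\end{definition}
In an ergodic regime, $\E_\Phi^0[A_k]$ is the long-run average of the peaks.

\section{AoI under the Non-Preemptive Discipline}
\subsection{Conditional Mean PAoI}
Service periods in the coupled network need not be geometric or independent. The formula derived in \cite{Mankar} for geometric service nevertheless remains exact when $\mu_\Phi$ is defined by \eqref{eq:mu}. Write $p_j=\P_\Phi[X_j=1]$.

\begin{lemma}\label{lem:mean}
For almost every $\Phi$,
\begin{equation}\label{eq:mean}
p_0=\frac1{1+\Za\xi\mu_\Phi},\qquad \E^0_\Phi[T_k]=\frac1{\xi\mu_\Phi},\qquad \bar A_{\rm NP}=\Za+\frac2{\xi\mu_\Phi}.
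\end{equation}
\end{lemma}
\begin{proof}
The delivery rate is $d=\xi\mu_\Phi p_0$. Stationarity gives $p_0=\la+(1-\la)(p_0-d)$, that is, $1-p_0=\Za d$. Given the earlier slots, each slot contains a delivery with probability at least $\la\xi e^{-S}$. So the intervals between deliveries partition $\mathbb Z$, and the service periods partition the busy slots. The Palm inversion formula \cite{BB} yields $d\,\E^0_\Phi[Y_k]=1$ and $d\,\E^0_\Phi[T_k]=p_0$. The three identities follow.
\end{proof}

\subsection{Conditional Activity}
The next lemma replaces the conditional activities in \eqref{eq:mu} by explicit quantities, with an inequality in the required direction.

\begin{lemma}\label{lem:activity}
Let $\tilde p_j=\big(1+\Za\xi(1-\xi)e^{-S_j}\big)^{-1}$. For almost every $\Phi$ and every real $b\ge1$,
\begin{equation}\label{eq:activity}
\mu_\Phi^{-b}\le1+\int_0^be^{uS}\sum_{j\ge1}\ell_j\tilde p_j\dd u .
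\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:activity}.
\end{proof}

As usual in light-traffic theory \cite{Reiman}, the first-order effect of the load is determined by two competing packets. Define
\begin{equation}\label{eq:Theta}
\Theta=\frac{\ls}{2\pi}\int_{\mathbb R^2}\int_0^{2\pi}\frac{(2-\xi)\,a(|x|)}{2-\xi-\xi\,a(|x|)\,a(|x+Re^{{\rm i}\theta}-x_0|)}\dd\theta\dd x .
\end{equation}

\begin{lemma}\label{lem:light}
As $\la\to0$, we have $M_{-1}=1+\Theta\la+o(\la)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:light}.
\end{proof}

\subsection{Meta Distribution of the Dominant System}
In the dominant system the success probability is $e^{-S}$. By \cite[Theorem~1]{Haenggi}, $\E[e^{bS}]=e^{K(b)}$ for real $b$, where
\begin{equation}\label{eq:K}
K(b)=\ls\int_{\mathbb R^2}\big(e^{b\ell(|x|)}-1\big)\dd x=\Theta_0\,\xi b\;{}_2F_1(1+b,1-\delta;2;\xi)
\end{equation}
and $\Theta_0=\ls\int a(|x|)\dd x=\pi\ls\beta^\delta R^2\,\Gamma(1+\delta)\Gamma(1-\delta)$. Let $K_R(b)$ be the part of the integral in \eqref{eq:K} over $|x|\le R$.

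We will use the tilted law ${\rm d}\Q_b=e^{bS-K(b)}{\rm d}\P$, with expectation $\E_b$. Its Laplace functional shows that, under $\Q_b$, the sources form a PPP of intensity $\ls e^{b\ell(|x|)}$ and the angles remain i.i.d.\ and uniform.

\begin{lemma}\label{lem:dom}
Let $c_0=\pi\ls\beta^\delta R^2\,\Gamma(1+\delta)\,((1-\xi)/\xi)^\delta$. As $b\to\infty$,
\begin{equation}\label{eq:Kasy}
K_R(b)\sim K(b)\sim c_0b^{-\delta}e^{Lb},\qquad K'(b)\sim LK(b),\qquad K''(b)\sim L^2K(b).
\end{equation}
Moreover, if $\eta=\eta(b)$ is real and $b\eta\to0$, then
\begin{equation}\label{eq:saddle}
\P[S>K'(b)+\eta]\sim \mathcal T(b):=\frac{\exp(K(b)-bK'(b))}{b\sqrt{2\pi K''(b)}}.
\end{equation}
\end{lemma}
\begin{proof}
This is an instance of the classical saddle-point method \cite{Jensen}. Appendix~\ref{app:dom} gives the details.
\end{proof}

\subsection{Spatiotemporal Analysis of Clusters}\label{sec:clusters}
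Under $\Q_b$, about $K(b)$ sources gather near the typical destination. We must decide whether such a cluster is mostly idle or mostly busy.

The following informal count explains the answer. A cluster of $N$ links becomes congested once about $\Lambda$ of them are busy. Reaching that level from the idle state has probability of order $e^{-c\Lambda^2}$. In a congested cluster, $m$ simultaneous deliveries have probability roughly $e^{-c(N+m^2)}$. The likeliest way to empty the cluster thus uses about $\sqrt N$ slots with $\sqrt N$ deliveries each, and has probability $e^{-cN^{3/2}}$. The two probabilities balance when $N$ is of order $\Lambda^{4/3}$. The next two lemmas prove the two sides of this threshold inside the infinite network.

\begin{lemma}[Small clusters are idle]\label{lem:idle}
There is $\varepsilon>0$, independent of $\la$, with the following property. Let $n=\lfloor\varepsilon\Lambda^{2/3}\rfloor$. For all sufficiently small $\la$ and all $b\ge1$ with $K(b)\le n^2$,
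\[
\Q_b[W>Cn^{2-\alpha}]\le3e^{-3n^2}.
\]
\end{lemma}

\begin{lemma}[Large clusters are busy]\label{lem:jam}
There is $N_0$, depending only on $\xi$, with the following property. Let $\cC$ be a set of $N\ge N_0$ links that contains link $0$. Let $\chi\in(0,1)$ satisfy $\xi a_{kj}\ge\chi$ for all distinct $j,k\in\cC$, and put $k_0=\lceil2\chi^{-1}(\Lambda+1)+16\chi^{-2}\log^2N\rceil$. If
\begin{equation}\label{eq:jamcond}
2k_0\le N\qquad\text{and}\qquad 12k_0\Lambda\le\chi N^{3/2},
\end{equation}
then $W\ge\sum_{j\in\cC\setminus\{0\}}\ell_j-C/N$.
\end{lemma}

The proofs are in Appendices~\ref{app:idle} and~\ref{app:jam}. Both use the number $H(t)$ of busy links in a finite set $\cC$ and its law $\pi_k=\P_\Phi[H=k]$. The process $H$ need not be Markov, but stationarity gives
\begin{equation}\label{eq:flow}
f_k:=\P_\Phi[H(0)<k\le H(1)]=\P_\Phi[H(1)<k\le H(0)].
\end{equation}

\subsection{Moments and Distribution of $\bar A_{\rm NP}$}
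\begin{theorem}\label{thm:bound}
For $b\ge0$, let
\begin{equation}\label{eq:Mbar}
\overline M_b=1+\int_0^b\frac{K'(u)\,e^{K(u)}}{1+\Za\,\xi(1-\xi)\,e^{K(u)-K(u+1)}}\dd u .
\end{equation}
For every real $b\ge1$, we have $M_{-b}\le\overline M_b<e^{K(b)}$ and $P_b^{1/b}\le\Za+2\xi^{-1}\overline M_b^{1/b}$. For every integer $b\ge1$,
\begin{equation}\label{eq:Pbound}
P_b\le\sum_{n=0}^b\binom bn\Za^{b-n}\,2^n\xi^{-n}\,\overline M_n .
\end{equation}
The right side is strictly smaller than the dominant-system bound, which has $e^{K(n)}$ in place of $\overline M_n$.
\end{theorem}
\begin{proof}
For $y\in\mathbb R^2$, let $S(y)=\sum_{k\ge1}\ell(|x_k-y|)$. For $u\ge0$,
\begin{equation}\label{eq:rearr}
\log\E_u[e^{S(y)}]=K(1)+\ls\int\big(e^{u\ell(|x|)}-1\big)\big(e^{\ell(|x-y|)}-1\big)\dd x\le K(u+1)-K(u).
\end{equation}
Indeed, the superlevel sets of the two factors are discs, and two discs overlap most when they are concentric. The integral is therefore largest at $y=o$, where equality holds.

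We have $\tilde p_j=\omega(e^{S_j})$, where $\omega(z)=z/(z+\Za\xi(1-\xi))$ is increasing and concave. The Mecke formula \cite{LP} under $\Q_u$, Jensen's inequality and \eqref{eq:rearr} give
\begin{align*}
\E\Big[e^{uS}\sum_j\ell_j\tilde p_j\Big]
&=e^{K(u)}\frac{\ls}{2\pi}\int\!\!\int_0^{2\pi}\ell(|x|)e^{u\ell(|x|)}\,\E_u\big[\omega\big(e^{S(x+Re^{{\rm i}\theta})}\big)\big]\dd\theta\dd x\\
&\le e^{K(u)}K'(u)\,\omega\big(e^{K(u+1)-K(u)}\big).
\end{align*}
Taking expectations in \eqref{eq:activity} proves $M_{-b}\le\overline M_b$. Since $\omega<1$, we have $\overline M_b<e^{K(b)}$. The bounds on $P_b$ follow from \eqref{eq:mean} by Minkowski's inequality and by the binomial formula.
\end{proof}

\begin{theorem}\label{thm:tail}
Fix $\la\in(0,1)$. As $b\to\infty$,
\begin{equation}\label{eq:high}
P_b\sim(2/\xi)^b\,e^{K(b)}.
\end{equation}
As $x\to\infty$, let $b_x$ solve $K'(b_x)=\log(\xi x/2)$. Then
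\begin{equation}\label{eq:tail}
\P[\bar A_{\rm NP}>x]\sim\mathcal T(b_x).
\end{equation}
In particular,
\begin{equation}\label{eq:logtail}
-\log\P[\bar A_{\rm NP}>x]=\frac{\log x}{L}\Big(\log\log x+\delta\log\log\log x-\log\big(ec_0L^{1+\delta}\big)+o(1)\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\begin{theorem}\label{thm:transition}
Let $b_*=L^{-1}\big(\tfrac43\log\Lambda+\delta\log\log\Lambda\big)$. There is a constant $s_0$, depending only on $(\ls,R,\beta,\alpha,\xi)$, such that the following hold as $\la\to0$.
\begin{enumerate}
\item[(i)] Uniformly over real $b$ with $1\le b\le b_*-s_0$,
\[
M_{-b}=1+(1+o(1))\,b\,\Theta\la,\qquad P_b^{1/b}=\Za+\frac2\xi(1+\Theta\la)+o(\la).
\]
\item[(ii)] Uniformly over real $b\ge b_*+s_0$,
\[
\log M_{-b}=(1+o(1))K(b),\qquad \log P_b=(1+o(1))K(b).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:transition}.
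\end{proof}

\begin{remark}
Below the window, $P_b^{1/b}\sim1/\la$. Above it, $K(b)/b\ge c\Lambda^{4/3}/\log\Lambda$, so $P_b^{1/b}$ grows faster than every power of $1/\la$. At most $2s_0+1$ integer orders lie between the two regimes.
\end{remark}

\section{AoI under the Preemptive Discipline}
\subsection{Conditional Mean PAoI}
Let $\Psi(t)=(1-(1-\la)^t)/\la$ for $t\ge0$.

\begin{lemma}\label{lem:P}
For almost every $\Phi$, we have $\bar A_{\rm P}=\Za+(\xi\mu_\Phi)^{-1}+\E^0_\Phi[\Psi(T_k)]$.
\end{lemma}
\begin{proof}
Starts and ends of service periods are in one-to-one correspondence. So the Palm law of $(T_k,\hat T_k)$ is that of a period conditioned to start in slot $0$. During a period, $X_0=1$ whatever the arrivals at source $0$ are. Hence, given that the period has length $t$, the variables $G_0(1),\dots,G_0(t-1)$ are still i.i.d.\ ${\rm Bernoulli}(\la)$. It follows that $\P^0_\Phi[\hat T_k>i\mid T_k=t]=(1-\la)^i$ for $0\le i<t$. Summing over $i$ gives $\E^0_\Phi[\hat T_k\mid T_k]=\Psi(T_k)$, and Lemma~\ref{lem:mean} gives the remaining terms.
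\end{proof}

\subsection{Moments and Distribution of $\bar A_{\rm P}$}
\begin{theorem}\label{thm:P}
The preemptive discipline satisfies the following.
\begin{enumerate}
\item[(i)] For real $b\ge1$ and $t_b=\xi^{-1}\overline M_b^{1/b}$, we have $(P^{\rm P}_b)^{1/b}\le\Za+t_b+\Psi(t_b)$.
\item[(ii)] Fix $\la$. Then $P_b^{\rm P}\sim\xi^{-b}e^{K(b)}$ as $b\to\infty$. Relations \eqref{eq:tail} and \eqref{eq:logtail} hold for $\bar A_{\rm P}$, with $b_x$ defined by $K'(b_x)=\log(\xi x)$.
\item[(iii)] As $\la\to0$, uniformly over $1\le b\le b_*-s_0$,
\[
(P^{\rm P}_b)^{1/b}=\Za+\frac2\xi(1+\Theta\la)-\frac{1-\xi}{\xi^2}\la+o(\la).
\]
Uniformly over $b\ge b_*+s_0$, we have $\log P_b^{\rm P}=(1+o(1))K(b)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:P}.
\end{proof}

\section{Comparison and Discussion}
Suppose that the interferers are given i.i.d.\ activities distributed as $\zeta$, independently of their positions. The resulting moment formula is
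\begin{equation}\label{eq:iid}
\hat P_b=\sum_{n=0}^b\binom bn\Za^{b-n}\,2^n\xi^{-n}\exp\big(\E[K_\zeta(n)]\big),
\end{equation}
where $K_\zeta$ is the function \eqref{eq:K} with $\xi$ replaced by $\zeta$. Theorem~1 of \cite{Mankar} is the case $\zeta=\xi/(1+\Za\xi\hat\mu)$, where $\hat\mu$ has the beta law whose first two moments match those of $e^{-S}$. The fixed-point equation of \cite{Yang} also uses i.i.d.\ activities smaller than $\xi$.

\begin{cor}\label{cor:iid}
\begin{enumerate}
\item[(i)] Fix all parameters and suppose that $0<\zeta<\xi$ almost surely. Then $\log\hat P_b=o(\log P_b)$ as $b\to\infty$. In particular, $\hat P_b<P_b$ for all large $b$.
\item[(ii)] Take $\zeta$ as in \cite{Mankar}, and suppose that $\xi(1-\delta)<1/2$, which holds whenever $\alpha\le4$. For each sufficiently small $\ls$, we have $\hat P_1<P_1$ for all sufficiently small $\la$.
\end{enumerate}
\end{cor}
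\begin{proof}
(i) The ratio $K_\zeta(b)/K(b)$ is at most $1$. By \eqref{eq:Kasy}, it tends to $0$ for each value $\zeta<\xi$. Dominated convergence gives $\log\hat P_b\le b\log(\Za+2/\xi)+\E[K_\zeta(b)]=o(K(b))$. On the other hand, $\log P_b\sim K(b)$ by \eqref{eq:high}.

(ii) The first two moments of $e^{-S}$ are $m_1=e^{-\Theta_0\xi}$ and $m_2=m_1^2\,e^{\Theta_0\xi^2(1-\delta)}$. As $\ls\to0$, the beta parameters satisfy
\[
\kappa_1=\frac{m_1(m_1-m_2)}{m_2-m_1^2}\to\frac1{\xi(1-\delta)}-1>1,\qquad \kappa_2=\kappa_1\frac{1-m_1}{m_1}\to0 .
\]
Thus $\E[1/\hat\mu]=1+\kappa_2/(\kappa_1-1)\to1$. By \eqref{eq:Theta}, the ratio $\Theta/\Theta_0$ exceeds $1$ and does not depend on $\ls$. Fix $\ls$ so small that $\Theta_0\E[1/\hat\mu]<\Theta$. We have $K_\zeta(1)=\Theta_0\zeta(1-\zeta)^{\delta-1}$ and $\zeta\le\min\{\xi,1/(\Za\hat\mu)\}$. Dominated convergence gives $\exp(\E[K_\zeta(1)])=1+\Theta_0\E[1/\hat\mu]\la+o(\la)$. The claim now follows from Lemma~\ref{lem:light}.
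\end{proof}

The reason for (i) is that the interferers responsible for a very large age lie close together and keep one another busy. Their activities are close to $\xi$, however small the activity of a typical source may be. The corollary does not conflict with the good accuracy that \cite{Mankar} reports for the mean and for the bulk of the distribution. It concerns the use of \eqref{eq:iid} as a guarantee.

The bound \eqref{eq:Pbound} is such a guarantee. For fixed $\la$, its ratio to $P_b$ tends to $1$ as $b\to\infty$, because it lies between $P_b$ and $(\Za+2\xi^{-1}e^{K(b)/b})^b$. For fixed $b$, both $\overline M_b-1$ and $M_{-b}-1$ are of order $\la$ in light traffic, whereas $e^{K(b)}-1$ does not vanish. We do not claim that \eqref{eq:Pbound} is numerically tight at moderate loads, where \eqref{eq:iid} may be the better approximation. Theorems~\ref{thm:tail} and~\ref{thm:transition} are asymptotic, and we have not estimated $s_0$ numerically.

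\section{Conclusion}
We have bounded all spatial moments of the mean PAoI in a Poisson bipolar network of coupled bufferless queues with $\xi<1$, under both disciplines. At any fixed arrival rate, the far tail and the high-order moments are asymptotically those of the saturated network. In light traffic, saturation takes over within a bounded range of moment orders, at which the relevant clusters contain of the order of $(\log(1/\la))^{4/3}$ links. The behavior of the moments inside this range remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:activity}}\label{app:activity}
\emph{Step 1 (Auxiliary queues).} We modify the second-degree dominant system of \cite{Bonald,Mankar} so that interferers can empty only while the typical source is silent. Call slot $t$ \emph{safe} for $j\ge1$ if $U_0(t)=0$, $U_j(t)=1$, and
\[
h_{jj}(t)R^{-\alpha}>\beta\sum_{k\ne0,j}U_k(t)h_{kj}(t)|x_k-y_j|^{-\alpha}.
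\]
Slots are safe for $j$ independently, each with probability $s_j=\xi(1-\xi)e^{-S_j}$. Let $t'\le t$ be the latest arrival slot of source $j$. Set $\tilde X_j(t)=1$ if none of the slots $t',\dots,t-1$ is safe for $j$, and $\tilde X_j(t)=0$ otherwise. Source $j$ is empty at the end of a safe slot, so $X_j\le\tilde X_j$. The process $\tilde X$ is stationary, and
\[
\P_\Phi[\tilde X_j=1]=\sum_{n\ge0}\la(1-\la)^n(1-s_j)^n=\frac1{1+\Za s_j}=\tilde p_j .
\]
Put $\tilde I(t)=\sum_{j\ge1}\ell_j\tilde X_j(t)$ and $v_t=e^{-\tilde I(t)}$.

\emph{Step 2 (Runs of failures).} Condition on the latest arrival at source $0$ up to slot $0$ being in slot $-n$. This event is independent of $\tilde X$ and of all access and fading variables. If $X_0(0)=1$, then link $0$ fails in every slot $t\in[-n,-1]$ with $U_0(t)=1$. It would then also fail against the larger set of interferers $\{k:\tilde X_k(t)U_k(t)=1\}$.

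Condition further on all arrivals, on the sequence $U_0$, and on all access and fading variables of the slots with $U_0=0$. These determine $\tilde X$. The remaining variables, which belong to the slots with $U_0=1$, keep their original product law. The probability of the run of failures is therefore at most $\E_\Phi\prod_{t=-n}^{-1}(1-U_0(t)v_t)$.

We now replace $U_0(t)$ by $\xi$ for $t=-1,-2,\dots,-n$ in turn. At step $t$, fix all driving variables except $U_0(t)$. Neither $v_t$ nor the factors with earlier indices depend on $U_0(t)$. The factor $1-U_0(t)v_t$ is nonincreasing in $U_0(t)$. Each later factor $1-\xi v_s$ is nondecreasing in $U_0(t)$, since setting $U_0(t)=1$ can only remove safe slots. By Chebyshev's covariance inequality, the replacement does not decrease the expectation.

Next we freeze the environment in time, a device familiar from queues in random environments \cite{Rolski}. H\"older's inequality and stationarity give
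\[
\E_\Phi\prod_{t=-n}^{-1}(1-U_0(t)v_t)\le\E_\Phi\prod_{t=-n}^{-1}(1-\xi v_t)\le\E_\Phi[(1-\xi v_0)^n].
\]

\emph{Step 3 (Summation).} Sum over $n$ with weights $\la(1-\la)^n$ and use the concavity of $z\mapsto z/(z+\Za\xi)$. This gives
\[
p_0\le\E_\Phi\Big[\frac1{1+\Za\xi v_0}\Big]\le\frac1{1+\Za\xi/\E_\Phi[e^{\tilde I}]}.
\]
By \eqref{eq:mean}, $\mu_\Phi^{-1}\le\E_\Phi[e^{\tilde I}]$. For $b\ge1$, Jensen's inequality and $\tilde I\le S$ yield
\[
\mu_\Phi^{-b}\le\E_\Phi[e^{b\tilde I}]=1+\int_0^b\E_\Phi[\tilde Ie^{u\tilde I}]\dd u\le1+\int_0^be^{uS}\,\E_\Phi[\tilde I]\dd u,
\]
which is \eqref{eq:activity}.

\subsection{Proof of Lemma~\ref{lem:light}}\label{app:light}
Let $\la\to0$ along any sequence, and fix $\Phi$ outside a null set. For a finite set $J$, let $r_J$ be the probability that all links of $J$ are busy. By stationarity,
\begin{equation}\label{eq:rJ}
r_J=\E_\Phi\prod_{j\in J}\big(\la+(1-\la)(X_j-D_j)\big).
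\end{equation}
For nonempty $J$, \eqref{eq:succ} gives $\E_\Phi\prod_{j\in J}(X_j-D_j)\le(1-s)r_J$ for some $s>0$ that does not depend on $\la$. Expanding \eqref{eq:rJ}, we obtain $r_J\ge\la^{|J|}$ and $s\,r_J\le\sum_{J'\subsetneq J}\la^{|J|-|J'|}r_{J'}$. By induction, $r_J=O(\la^{|J|})$.

Consequently, given that all links of $J$ are busy, $X$ converges in law to the state in which exactly these links are busy. The joint delivery probabilities of finitely many links are continuous functions of the state, because $\sum_k\ell_{kj}<\infty$. We use this fact twice.

First take $J=\{j\}$. The success probability of link $j$ tends to $1$. The first identity in \eqref{eq:mean} holds for every link, so $p_j/\la\to1/\xi$ and $1\le p_j/\la\le\xi^{-1}e^{S_j+L}$.

Next take $J=\{0,j\}$. Let $\sigma_j$ be the probability that at least one of the two links delivers, given that both are busy. Then $\sigma_j\ge\xi e^{-S}$ and
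\[
\sigma_j\to2\xi(1-\xi)+\xi^2(1-a_{j0}a_{0j})=\xi(2-\xi-\xi a_{j0}a_{0j}).
\]
For this set, \eqref{eq:rJ} reads $r_J=\la(p_0+p_j-\la)+(1-\la)^2(1-\sigma_j)r_J$. Hence $q_j=\P_\Phi[X_j=1\mid X_0=1]$ satisfies
\[
\frac{q_j}\la=\frac{1+(p_j-\la)/p_0}{1-(1-\la)^2(1-\sigma_j)}\to\frac{2-\xi}{\xi(2-\xi-\xi a_{j0}a_{0j})},\qquad \frac{q_j}\la\le Ce^{S+S_j}.
\]
Telescoping the product in \eqref{eq:mu} gives
\[
1-\mu_\Phi=\sum_{j\ge1}\xi a_{j0}\,q_j\,\E_\Phi\Big[\prod_{1\le k<j}(1-\xi a_{k0}X_k)\,\Big|\,X_0=X_j=1\Big].
\]
Each conditional expectation tends to $1$. Let $V=e^S\sum_j\ell_je^{S_j}$. The Mecke formula and \eqref{eq:rearr} give $\E[V]\le K'(1)e^{K(2)}<\infty$. Since $\xi a_{j0}\le\ell_j$, dominated convergence in $j$ shows that, almost surely,
\[
\frac{\mu_\Phi^{-1}-1}{\la}\to\sum_{j\ge1}\frac{(2-\xi)a_{j0}}{2-\xi-\xi a_{j0}a_{0j}}.
\]
By Lemma~\ref{lem:activity}, the left side is at most $CV$ for $\la\le1/2$. We may therefore take expectations. The mean of the limit is $\Theta$ by Campbell's formula.

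\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}
The region $|x|>R$ contributes $O(be^{b\ell(R)})$ to each of $K$, $K'$ and $K''$, and $\ell(R)<L$. In the remaining region, substitute $v=|x|^\alpha/(\beta R^\alpha)$. The area element becomes $\pi\beta^\delta R^2\delta v^{\delta-1}{\rm d}v$, and
\[
\ell=\log\frac{1+v}{1-\xi+v}=L-\frac{\xi v}{1-\xi}+O(v^2).
\]
Laplace's method at $v=0$ gives \eqref{eq:Kasy}.

Let $\nu$ be the image of $\ls\,{\rm d}x$ under $x\mapsto\ell(|x|)$. For $0<y<L$,
\[
\nu((y,L))=\pi\ls\beta^\delta R^2\Big(\frac{\xi}{1-e^{-y}}-1\Big)^\delta.
\]
Differentiating and using $\delta<1$ shows that $\nu$ has density at least $cy^{-1-\delta}$ on $(0,L)$. Put $\sigma^2=K''(b)$ and $\psi_b(t)=\E_b[e^{{\rm i}t(S-K'(b))}]$. Then
\[
\log\psi_b(t)=\int_0^L(e^{{\rm i}ty}-1-{\rm i}ty)\,e^{by}\,\nu({\rm d}y).
\]
Since $y\le L$, we have $\log\psi_b(t/\sigma)=-t^2/2+O(|t|^3/\sigma)$. For $|t|\le\pi/L$, the inequality $1-\cos ty\ge2t^2y^2/\pi^2$ gives $|\psi_b(t)|\le e^{-2\sigma^2t^2/\pi^2}$. For $|t|>\pi/L$,
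\[
-\log|\psi_b(t)|\ge ce^{bL/2}\int_{L/2}^L(1-\cos ty)\dd y+c\int_0^{L/2}\frac{1-\cos ty}{y^{1+\delta}}\dd y\ge ce^{bL/2}+c|t|^\delta.
\]
Thus $\psi_b(t/\sigma)\to e^{-t^2/2}$ in $L^1(\mathbb R)$. By Fourier inversion, $S-K'(b)$ has a density $\varphi_b$ under $\Q_b$, and $\sqrt{2\pi}\,\sigma\varphi_b(s)=e^{-s^2/(2\sigma^2)}+o(1)$ uniformly in $s$. Finally,
\[
\P[S>K'(b)+\eta]=\frac{e^{K(b)-bK'(b)}}{b}\int_{b\eta}^\infty e^{-u}\varphi_b(u/b)\dd u,
\]
and dominated convergence gives \eqref{eq:saddle}.

\subsection{Proof of Lemma~\ref{lem:idle}}\label{app:idle}
The constants below do not depend on $\varepsilon\in(0,1)$, which is chosen in Step~4. We take $\la$ small enough, depending on $\varepsilon$. In particular, $n\ge\max\{R,1\}$.

\emph{Step 1 (Regular configurations).} Let $g_{kj}=-\log(1-a_{kj})$. Call $\Phi$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(a)] For each integer $i\ge0$, the disc $|x|\le2^in$ contains at most $C_14^in^2$ sources of $\Phi$.
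\item[(b)] The sum of $g_{kj}$ over ordered pairs of distinct links of $\Phi$ with sources in $|x|\le2n$ is at most $C_2n^4$.
\end{enumerate}
Under $\Q_b$, the count in (a) is Poisson with mean at most $\pi\ls4^in^2+K(b)\le(\pi\ls+1)4^in^2$. A Poisson variable of mean $m$ exceeds $t$ with probability at most $e^{2m-t}$. With $C_1=2\pi\ls+5$, condition (a) therefore fails with probability at most $\sum_ie^{-3\cdot4^in^2}\le2e^{-3n^2}$.

For (b), condition on the sources, and suppose that $m$ of them lie in $|x|\le2n$, where $2\le m\le4C_1n^2$. The inner sums $\Gamma_j=\sum_{k\ne j}g_{kj}$ over these links are independent, because $\Gamma_j$ depends only on $\theta_j$. We have
\[
e^{g_{kj}/(2\alpha)}\le1+C|x_k-y_j|^{-1/2},\qquad |x_k-y_j|\ge R\,|\sin(\theta_j-\arg(x_k-x_j))| .
\]
So the mean of $e^{g_{kj}/(2\alpha)}$ over $\theta_j$ is at most a constant $C_3\ge1$. By convexity, the same holds for $e^{\Gamma_j/(2\alpha m)}$. By Markov's inequality, (b) fails with conditional probability at most $C_3^m\exp(-C_2n^4/(2\alpha m))$. This is at most $e^{-3n^2}$ if $C_2$ is large. It remains to prove that $W\le Cn^{2-\alpha}$ for regular $\Phi$.

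\emph{Step 2 (Choice of the cluster).} For $\rho\in[n,2n]$, put
\[
F(\rho)=\sum_{k:|x_k|>\rho}\ell\big((|x_k|-\rho-R)_+\big).
\]
At most $Cn^2$ terms have $|x_k|\le8n$. The average of each such term over $\rho\in[n,2n]$ is at most $n^{-1}\int_0^\infty\ell((r-R)_+)\dd r\le C/n$. The other terms are at most $\ell(|x_k|/2)$. Summing over dyadic annuli with (a), we get
\begin{equation}\label{eq:far}
\sum_{k:|x_k|>n}\ell(|x_k|/2)\le Cn^{2-\alpha}.
\end{equation}
Hence $F(\rho)\le Cn$ for some $\rho\in[n,2n]$. Let $\cC$ consist of the links with $|x_j|\le\rho$, including link $0$. Its size $N$ is at most $Cn^2$, and
\begin{equation}\label{eq:outside}
\sum_{k\notin\cC}\ell_{kj}\le F(\rho)\le Cn\qquad\text{for all }j\in\cC .
\end{equation}

\emph{Step 3 (Emptying the cluster).} Assign the links of $\cC\setminus\{0\}$ independently and uniformly to groups $1,\dots,n$. By (b), the expected sum of $g_{kj}$ over pairs within groups is at most $C_2n^3$. Fix an assignment that meets this bound, and let group $0$ be $\{0\}$. Consider the event that the following hold for $t=0,\dots,n$:
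\begin{itemize}
\item the links of $\cC$ with $U_j(t)=1$ are exactly those of group $t$;
\item each $j$ in group $t$ has $h_{jj}(t)R^{-\alpha}>\beta\sum_{k\neq j}U_k(t)h_{kj}(t)|x_k-y_j|^{-\alpha}$;
\item no link of $\cC$ has an arrival in slot $t+1$.
\end{itemize}
This event is independent of $X(0)$ and implies $H(n+1)=0$. For $\la\le1/2$, the first and third requirements together have probability at least $e^{-CN(n+1)}$. Given all access variables, the second has probability $\prod_j\prod_{k\ne j}(1-a_{kj}U_k(t))$ in slot $t$, where $j$ runs over group $t$. For $k\notin\cC$, Chebyshev's covariance inequality gives $\E_\Phi\prod_j(1-a_{kj}U_k(t))\ge\prod_je^{-\ell_{kj}}$. By \eqref{eq:outside}, the event has probability at least
\[
\exp\big(-CN(n+1)-C_2n^3-CNn\big)\ge e^{-C_4n^3}.
\]
If $H(0)\ge k\ge1$, the event forces a downward crossing of level $k$ in one of $n+1$ slots. Therefore
\begin{equation}\label{eq:drain}
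\P_\Phi[H\ge k]\le(n+1)\,e^{C_4n^3}f_k .
\end{equation}

\emph{Step 4 (Filling the cluster).} An increase of $H$ by $m$ or more needs at least $m$ arrivals, which has probability at most $(N\la)^m$. Thus
\[
f_k\le u_k:=\sum_{i<k}\pi_i(N\la)^{k-i}.
\]
Let $k_1=\lfloor\Lambda/(8L)\rfloor$ and $1\le k\le k_1$. By \eqref{eq:succ} and \eqref{eq:outside}, from any state with $H=k$, the probability of a delivery in $\cC$ followed by no arrival in $\cC$ is at least $\xi e^{-Lk-Cn}(1-\la)^N\ge\la^{1/6}$. By \eqref{eq:flow}, $\pi_k\le\la^{-1/6}u_k$. Hence
\[
u_{k+1}=N\la(u_k+\pi_k)\le\la^{3/4}u_k,\qquad u_1\le\la^{3/4}.
\]
It follows that $f_k\le\la^{3k/4}$ and $\pi_k\le\la^{3k/4-1/6}$ for $1\le k\le k_1$. In particular, $\P_\Phi[2\le H<k_1]\le2\la^{4/3}$.

Choose $\varepsilon$ so that $C_4\varepsilon^3\le1/(32L)$. Then \eqref{eq:drain} gives
\[
\P_\Phi[H\ge k_1]\le(n+1)\exp\Big(\frac{\Lambda^2}{32L}-\frac{3k_1\Lambda}4\Big)\le\la^{4/3}.
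\]
Since $p_0\ge\la$, we conclude that $\P_\Phi[H\ge2\mid X_0=1]\le3\la^{1/3}$. When $X_0=1$ and $H=1$, all interference comes from outside $\cC$. By \eqref{eq:mu} and \eqref{eq:far}, $\mu_\Phi\ge(1-3\la^{1/3})e^{-Cn^{2-\alpha}}$. As $\la^{1/3}=o(n^{2-\alpha})$, this proves $W\le Cn^{2-\alpha}$.

\subsection{Proof of Lemma~\ref{lem:jam}}\label{app:jam}
\emph{Step 1 (Simultaneous deliveries).} Fix a state with $H=z\ge k_0$ and a set $J$ of $m\ge1$ busy links of $\cC$. Given access variables that equal $1$ on $J$, all links of $J$ deliver with probability $\prod_{j\in J}\prod_{k\ne j}(1-a_{kj}X_kU_k)$. The factors with $k\in J$ contribute at most $(1-\chi)^{m(m-1)}$. For each of the other $z-m$ busy links $k\in\cC$, keep one factor and average over $U_k$. Each such average is at most $1-\chi$. A union bound over $J$ shows that at least $m$ deliveries occur in $\cC$ with probability at most $N^me^{-\chi(m^2-2m+z)}$.

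Take $N_0\ge4$, so that $z\ge25$. Then $m^2+z/2\ge m\sqrt{2z}\ge m\sqrt z+2m$. The definition of $k_0$ gives $e^{-\chi z/2}\le\la/2$ and $\chi\sqrt z\ge4\log N$. Therefore
\begin{equation}\label{eq:batch}
\P_\Phi[\text{at least $m$ deliveries in }\cC\mid X]\le\frac\la2\,N^{-m}e^{-\chi m\sqrt z/2}.
\end{equation}

\emph{Step 2 (Downward induction).} Put $w_k=\frac\chi2\sum_{i=k+1}^N\sqrt i$. We claim that $\pi_k\le e^{-w_k}$ for $k_0\le k\le N$. This is clear for $k=N$. Let $k_0-1\le k<N$, and assume the claim for all larger indices. Since $w_k-w_{k+m}\le\chi m\sqrt{k+m}/2$, the downward form of \eqref{eq:flow} and \eqref{eq:batch} give
\begin{equation}\label{eq:down}
f_{k+1}\le\frac\la2\sum_{m=1}^{N-k}N^{-m}e^{-w_{k+m}-\chi m\sqrt{k+m}/2}\le\frac\la2\,e^{-w_k}.
\end{equation}
If $k\ge k_0$, a state with $H=k$ has no delivery in $\cC$ with probability at least $1/2$, by \eqref{eq:batch}. A given idle link of $\cC$ then receives an arrival with probability $\la$. So $f_{k+1}\ge\pi_k\la/2$, which proves the claim.

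Arrivals at $k_0$ given links of $\cC$ force $H\ge k_0$. Hence $f_{k_0}\ge\la^{k_0}\P_\Phi[H<k_0]$. With \eqref{eq:down} at $k=k_0-1$, this gives $\P_\Phi[H<k_0]\le\exp(k_0\Lambda-w_{k_0-1})$.

\emph{Step 3 (The success probability).} The average of $\sqrt i$ over $k<i\le N$ is at least $\frac23\sqrt N$, so $w_k\ge\chi(N-k)\sqrt N/3$. Using \eqref{eq:jamcond} and $\chi\sqrt N\ge4\log N$, we obtain
\[
\pi_k\le N^{-(N-k)}\quad(k_0\le k\le N),\qquad \P_\Phi[H<k_0]\le e^{-\chi N^{3/2}/12}\le N^{-N/3}.
\]
If $N_0$ is large in terms of $L$, it follows that
\[
\epsilon_N:=\E_\Phi[e^{L(N-H)};H<N]\le\sum_{i\ge1}(e^L/N)^i+(e^LN^{-1/3})^N\le\min\{C/N,1/2\}.
\]
Let $S_\cC=\sum_{j\in\cC\setminus\{0\}}\ell_j$. Then $\sum_{j\ge1}\ell_jX_j\ge S_\cC-L(N-H)$. Since $0\in\cC$, we also have $p_0\ge\pi_N\ge1-\epsilon_N$. By \eqref{eq:mu},
\[
\mu_\Phi\le e^{-S_\cC}\,\frac{\pi_N+\epsilon_N}{\pi_N}\le e^{-S_\cC}(1+2\epsilon_N),
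\]
which proves the lemma.

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}
Write $\bar A=\bar A_{\rm NP}$ and $K=K(b)$. The only property of $\bar A$ that we use is
\begin{equation}\label{eq:sandwich}
\tau_0e^W\le\bar A\le\tau_0e^W+2/\la,
\end{equation}
which holds with $\tau_0=2/\xi$.

\emph{Step 1 (Comparison of $W$ and $S$).} We show that, for some $\gamma>0$ and all large $b$,
\begin{equation}\label{eq:close}
\Q_b[S-W>K^{-\gamma}]\le\exp(-K^\gamma).
\end{equation}
Let $\rho=K^{1/(4\alpha)}$, and let $\cC$ consist of the links with $|x_j|\le\rho$. For large $b$, it contains link $0$. Under $\Q_b$, $N-1$ is Poisson with mean at least $K_R(b)\sim K$, so $\Q_b[N<K/2]\le e^{-cK}$.

Suppose that $N\ge K/2$, and take $\chi=\xi a(2\rho+R)\ge cN^{-1/4}$. As $\la$ is fixed, $k_0=O(N^{1/2}\log^2N)$, and \eqref{eq:jamcond} holds for large $b$. Lemma~\ref{lem:jam} gives $S-W\le S_{\rm out}+C/K$, where $S_{\rm out}=\sum_{|x_j|>\rho}\ell_j$.

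For large $b$ and $|x|>\rho$, we have $(b+\rho^\alpha)\ell(|x|)\le C$. Hence
\[
\log\E_b[e^{\rho^\alpha S_{\rm out}}]=\ls\int_{|x|>\rho}e^{b\ell(|x|)}\big(e^{\rho^\alpha\ell(|x|)}-1\big)\dd x\le C\rho^2 .
\]
By Markov's inequality, $\Q_b[S_{\rm out}>(C+1)\rho^{2-\alpha}]\le e^{-\rho^2}$. This proves \eqref{eq:close} for any $0<\gamma<\min\{\alpha-2,2\}/(4\alpha)$.

\emph{Step 2 (Moments).} By \eqref{eq:sandwich} and \eqref{eq:close},
\[
P_b\ge\tau_0^be^K\,\E_b[e^{-b(S-W)}]\ge\tau_0^be^K\,e^{-bK^{-\gamma}}\big(1-e^{-K^\gamma}\big).
\]
By Minkowski's inequality, $P_b\le\tau_0^be^K\big(1+2e^{-K/b}/(\la\tau_0)\big)^b$. Since $K$ grows exponentially in $b$, both bounds are asymptotic to $\tau_0^be^K$.

\emph{Step 3 (Tail).} Put $w=\log(x/\tau_0)$ and $b=b_x$, so that $K'(b)=w$. By \eqref{eq:sandwich},
\[
\{W>w\}\subset\{\bar A>x\}\subset\big\{S>w+\log\big(1-2/(\la x)\big)\big\}.
\]
As $b/x\to0$, the last event has probability $(1+o(1))\mathcal T(b)$ by \eqref{eq:saddle}. In the other direction, ${\rm d}\P/{\rm d}\Q_b\le e^{K-bw}$ on $\{S>w\}$. Therefore
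\[
\P[W>w]\ge\P[S>w+K^{-\gamma}]-e^{K-bw}\,\Q_b[S-W>K^{-\gamma}].
\]
The first term is asymptotic to $\mathcal T(b)$ by \eqref{eq:saddle}. The second is $o(\mathcal T(b))$, because $b\sqrt{K''(b)}\,e^{-K^\gamma}\to0$. This proves \eqref{eq:tail}.

By \eqref{eq:Kasy}, $-\log\mathcal T(b)=w(b-1/L+o(1))$. The relation $w\sim Lc_0b^{-\delta}e^{Lb}$ gives
\[
Lb=\log w+\delta\log\log w-\log(c_0L^{1+\delta})+o(1).
\]
Substituting $w=\log x+O(1)$ yields \eqref{eq:logtail}.

\subsection{Proof of Theorem~\ref{thm:transition}}\label{app:transition}
By \eqref{eq:Kasy}, $K(b_*+s)\sim c_0(3L/4)^\delta e^{Ls}\Lambda^{4/3}$ for each fixed $s$. Let $n$ be as in Lemma~\ref{lem:idle}, and let $C_*\ge2$ be the constant chosen in part (ii) below. Since $K$ is increasing, we can choose $s_0$ so that, for small $\la$,
\[
K(b)\le n^2\ \text{ if }b\le b_*-s_0,\qquad K(b)\ge C_*\Lambda^{4/3}\ \text{ if }b\ge b_*+s_0 .
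\]

\emph{Part (i).} In this range $b=O(\log n)$, so $bn^{2-\alpha}\to0$. On $\{W\le Cn^{2-\alpha}\}$ we thus have $e^{bW}-1\le(1+o(1))bW$, uniformly. On the complement we use $e^{bW}\le e^{bS}$ and Lemma~\ref{lem:idle}. This gives
\[
M_{-b}-1\le(1+o(1))\,b\,\E[W]+3e^{K(b)-3n^2}\le(1+o(1))\,b\,(M_{-1}-1)+3e^{-2n^2}.
\]
The last term is $o(\la)$, because $n^2/\Lambda\to\infty$. Also $M_{-b}\ge M_{-1}^b\ge1+b(M_{-1}-1)$. Lemma~\ref{lem:light} now gives the formula for $M_{-b}$. By the inequalities of Jensen and Minkowski,
\[
\Za+\frac2\xi M_{-1}\le P_b^{1/b}\le\Za+\frac2\xi M_{-b}^{1/b}\le\Za+\frac2\xi\Big(1+\frac{M_{-b}-1}b\Big),
\]
which gives the formula for $P_b$.

\emph{Part (ii).} Let $\cC$ consist of the links with $|x_j|\le R$, including link $0$, and take $\chi=\xi a(3R)$. Suppose that $N\ge K(b)/2$. Then $\Lambda\le(2N/C_*)^{3/4}$ and $k_0\le C(\Lambda+\log^2N)$. Hence $k_0=o(N)$ and
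\[
k_0\Lambda\le C(2/C_*)^{3/2}N^{3/2}+CN^{3/4}\log^2N .
\]
So \eqref{eq:jamcond} holds if $C_*$ is a large enough constant and $\la$ is small. Lemma~\ref{lem:jam} gives $W\ge S_\cC-C/K(b)$, where $S_\cC=\sum_{j\in\cC\setminus\{0\}}\ell_j$. The points inside and outside the disc are independent, so
\[
M_{-b}\ge e^{-Cb/K(b)}\,\E\big[e^{bS_\cC};N\ge K(b)/2\big]=e^{K_R(b)-Cb/K(b)}\,\Q_b[N\ge K(b)/2].
\]
Under $\Q_b$, $N-1$ is Poisson with mean at least $K_R(b)\sim K(b)$, so the last probability tends to $1$. Together with $M_{-b}\le e^{K(b)}$, this proves $\log M_{-b}=(1+o(1))K(b)$. Finally, \eqref{eq:sandwich} gives $M_{-b}\le P_b\le(\tau_0+2/\la)^bM_{-b}$, and $b\log(\tau_0+2/\la)\le CbK(b)^{3/4}=o(K(b))$.

\subsection{Proof of Theorem~\ref{thm:P}}\label{app:P}
\emph{Part (i).} Let $\tau=(\xi\mu_\Phi)^{-1}$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. By Lemmas~\ref{lem:mean} and~\ref{lem:P}, $\bar A_{\rm P}\le\Za+\tau+\Psi(\tau)$. The map $y\mapsto\Psi(y^{1/b})^b$ is also concave, since its derivative at $y=t^b$ is $(\Psi(t)/t)^{b-1}\Psi'(t)$, which is nonincreasing in $t$. Theorem~\ref{thm:bound} gives $\E[\tau^b]\le t_b^b$, and hence $\E[\Psi(\tau)^b]\le\Psi(t_b)^b$. Minkowski's inequality completes the proof.

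\emph{Part (ii).} Since $0\le\Psi\le1/\la$, the variable $\bar A_{\rm P}$ satisfies \eqref{eq:sandwich} with $\tau_0=1/\xi$. Appendix~\ref{app:tail} applies without change.

\emph{Part (iii).} The statement for $b\ge b_*+s_0$ follows from \eqref{eq:sandwich}, as in Appendix~\ref{app:transition}. For the other range, write $\bar A_{\rm P}=\bar A_{\rm NP}-\Delta_\Phi$, where
\[
\Delta_\Phi=\E_\Phi^0[T_k-\Psi(T_k)]=\sum_{i\ge1}\big(1-(1-\la)^i\big)\,\P^0_\Phi[T_k>i].
\]
By \eqref{eq:succ}, $(1-\xi)^i\le\P^0_\Phi[T_k>i]\le(1-\xi e^{-S})^i$. The lower inequality gives the deterministic bound
\[
\Delta_\Phi\ge\Delta_0:=\frac1\xi-\frac1{\xi+\la(1-\xi)}=\frac{1-\xi}{\xi^2}\la+o(\la).
\]
For small $\la$, we have $\Za\ge\Delta_0$. Minkowski's inequality then gives $(P_b^{\rm P})^{1/b}\le\Za-\Delta_0+2\xi^{-1}M_{-b}^{1/b}$. By Theorem~\ref{thm:transition}(i), this is the required upper estimate.

For the lower estimate, Lemma~\ref{lem:mean} shows that the nonnegative numbers $\E\,\P^0_\Phi[T_k>i]-(1-\xi)^i$ sum to $(M_{-1}-1)/\xi$. Each of them therefore tends to $0$. Moreover, $\sum_ii\,\E[(1-\xi e^{-S})^i]\le\xi^{-2}e^{K(2)}<\infty$. By dominated convergence,
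\[
\frac{\E[\Delta_\Phi]}{\la}\to\sum_{i\ge1}i(1-\xi)^i=\frac{1-\xi}{\xi^2}.
\]
Since $(P_b^{\rm P})^{1/b}\ge P_1^{\rm P}=P_1-\E[\Delta_\Phi]$, Lemma~\ref{lem:light} completes the proof.

\end{document}
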